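# How Much Practice Does Task Selection Need? A Cubic Budget Law for Additive Skill Evolution

Claude

*Autonomous unpublished manuscript*

## Abstract

Profile-guided task selection (Zhang et al., 2026) has a regret bound for changes in an estimated skill profile. We determine the practice budget that the corresponding guarantee requires for the skill itself. We keep the softmax gap weights and the binary item-response feedback, with known items of bounded discrimination. We assume that each task adds a fixed increment, linear in known features, to a skill state in $[0,1]^K$. For **every** pool of $M$ tasks whose features have rank $d$, we construct a distribution of instances on which the best task yields a constant gain, yet no policy with $o(d^3/\log^2M)$ outcomes beats uniform sampling by more than $o(1)$. Conversely, if every skill has an anchor item and $K\le d$, then $O(d^3\log M)$ rounds suffice at fixed accuracy and softmax temperature. Under these conditions, the budget for a small constant accuracy is $\Theta(M^3)$ for linearly independent features, and $\Theta(d^3\min\{d,\log M\})$ for the worst pool with $M\ge d^2$. The lower bounds also cover policies that test the agent with its memory frozen.

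## 1 Introduction

An agent that learns from experience gains more from some tasks than from others. A selector that exploits this difference must first discover it, and its evidence is often just a sequence of successes and failures. Zhang et al. (2026) feed these outcomes to a multidimensional item response theory (MIRT) filter and reward a linear bandit for increases in the filtered profile. With $d$ features, bounded parameters and no drift, their regret bound is $\widetilde O(d\sqrt T)$. The average regret is therefore small after about $d^2$ rounds.

As those authors stress, the bound is about the estimate, and the natural improvement would be a bound about the agent. The obstacle is that an outcome reflects the *level* of skill accumulated from all earlier tasks, while the selector needs the *increment* due to one task. It must recover increments from a single trajectory that cannot be reset.

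The shared level also helps the selector. It can practice many tasks together, measure their total effect, and adaptively split the promising groups. The usual bandit lower bound, in which an observation concerns only the arm just pulled, does not apply. We ask: *how large must the budget be, relative to the task pool, before a selector can find the tasks that truly help?*

We answer this for time-invariant increments that are linear in the features, with four contributions. First, for every pool of rank $d$, no policy can guarantee a constant advantage over uniform sampling with $o(d^3/\log^2M)$ outcomes, even when the best task has such an advantage. Second, we prove sharper bounds of $\Omega(M^3)$ for linearly independent features and $\Omega(d^3\min\{d,\log M\})$ for a suitable pool of any size $M\ge d^2$. For exponentially large pools this is $\Omega(d^4)$, even with bounded parameter norm. Third, we give a gap-weighted policy that matches both sharper bounds up to constants. This requires anchor items, $K\le d$, and fixed accuracy and temperature. Fourth, we prove the inequality behind all three lower bounds: under a strongly log-concave prior, $n$ logistic outcomes collected along an adaptive path of length $w\le1$ carry only $O(n^{1/3}w^{2/3})$ information.

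**Related work.** The closest result we know is the $\widetilde\Theta(M^{3/5}T^{4/5})$ regret of Amichay and Mansour (2025) for rested arms with linear drift, which also becomes nontrivial near $T=M^3$. Each of their arms has its own level, so arms cannot be tested in groups, and there are no features. We know of no earlier characterization of the budget for a shared latent state. Appendix A discusses other work and the origins of our techniques.

## 2 Problem Setup

The pool $\mathcal T$ contains $M\ge2$ tasks. Task $\tau$ has a feature vector $\phi_\tau\in\mathbb R^d$, a discrimination vector $a_\tau\in\mathbb R^K$ and a difficulty $b_\tau\in\mathbb R$. These are known to the policy and satisfy $\|\phi_\tau\|\le1$ and $\|a_\tau\|_1\le1$. Unmarked norms are Euclidean. Before round $t$, the agent has an unobserved skill state $s_t\in[0,1]^K$. The policy chooses $\tau_t$ and observes

$$y_t\sim\operatorname{Bernoulli}\big(\sigma(a_{\tau_t}^\top s_t-b_{\tau_t})\big),\qquad \sigma(x)=\frac1{1+e^{-x}}.\tag{1}$$

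Zhang et al. impose a linear model on increments of the profile. We impose one on increments of the state:

$$s_{t+1}=s_t+\frac{v_{\tau_t}}T,\qquad v_\tau=W^\top\phi_\tau,\tag{2}$$

where $T$ is the practice budget and $W\in\mathbb R^{d\times K}$ is unknown. Thus $v_\tau$ is the gain from spending the whole budget on $\tau$.

An instance $(s_1,W)$ is *admissible* if $s_1$ and every $s_1+v_\tau$ lie in $[0,1]^K$. By convexity, this holds exactly when every schedule keeps the state in the cube. The scale $1/T$ in (2) is therefore forced by the bounded state space.

Progress is weighted by the gap vector of Zhang et al., evaluated at the true state:

$$g(s)=\operatorname{softmax}\big((\mathbf 1-s)/\gamma\big),\qquad \gamma\in(0,1].$$

Policies may be adaptive and randomized. In the lower bounds they may also use *probes*, which are rounds that produce an outcome (1) and leave the state unchanged. A run has $n\ge T$ rounds, and the policy adaptively chooses which $T$ of them are practice rounds. Our own policy uses no probes, so it has $n=T$.

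## 3 Method

**Hidden-task construction.** All our hard instances are *scalar*: $s_1$ is a multiple of $\mathbf 1$ and $W=\theta\mathbf 1^\top$. Every skill then moves by the same amount. Write

$$\mu_\tau=\langle\theta,\phi_\tau\rangle,\qquad G=\frac1T\sum_{t\ \text{practice}}\mu_{\tau_t},$$

so that $G$ is the final gain in each skill.

If one good task were planted among tasks of known value, a policy could locate it by bisection. We instead plant it in an unknown random background. The logistic likelihood is log-concave, and this implies that evidence for a large planted effect must also move the posterior mean of the background. To search the whole pool, a policy must therefore learn about the background in many directions. The information inequality limits how many directions it can afford.

**Block measurement.** For the upper bound, each skill $k$ has an *anchor*, which is a task with discrimination $e_k$ and difficulty $b_k\in[0,1]$. Fix a $C^3$ function $\chi:[0,1]\to\mathbb R$ that equals $\sigma^{-1}$ on $[1/5,4/5]$.

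Let $g$ be a positive probability vector and $\ell\ge K$ an integer. A *sweep* practices anchor $k$ exactly $r_k=\lceil\ell g_k\rceil$ times, for $k=1,\dots,K$ in order. It returns $Y=\sum_kg_k\chi(\widehat p_k)$, where $\widehat p_k$ is the success frequency on anchor $k$.

The procedure $\mathrm{Measure}(\tau,g,\ell)$ performs two sweeps, practices $\tau$ for $\ell$ rounds, and performs a third sweep. It returns

$$X=\frac T\ell\,(Y_3-2Y_2+Y_1).\tag{3}$$

The second difference removes the progress caused by the anchors themselves, so $X$ estimates $g^\top v_\tau$.

**Algorithm overview.** Our policy, Block-Select, divides the budget into epochs. In each epoch it estimates the gap vector, uses block measurements to find a task with nearly maximal gap-weighted progress, and practices that task until the epoch ends. It measures only one weighted combination of skills per epoch, so $K$ enters its budget additively. Appendix B gives the procedure.

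## 4 Theoretical Analysis

Assumption 1 is the model of Section 2, and Assumption 2 is the existence of anchors. Both are recorded in Appendix C, together with the proofs. The letters $c$ and $C$ denote positive absolute constants, and

$$L=\min\{d,\log_2M\}.$$

**Definition 1.** The true-progress regret is

$$R=\frac1T\sum_{t\ \text{practice}}\ \max_{\tau\in\mathcal T}\ g(s_t)^\top(v_\tau-v_{\tau_t}).$$

This is the dynamic pseudo-regret of Zhang et al. with the state in place of the profile. It lies in $[0,1]$. On a scalar instance, $R=\max_\tau\mu_\tau-G$, which is the shortfall in every final skill relative to the best curriculum.

**Theorem 1 (every pool).** *Under Assumption 1, consider any pool whose features span $\mathbb R^d$, and let $\alpha\in(0,1/4]$. There is a distribution on admissible scalar instances, each with $\max_\tau\mu_\tau\ge\frac14-\alpha$, such that for every policy,*

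$$n\le\frac{c\,\alpha^{10}d^3}{\log^2(2M/\alpha)}\quad\Longrightarrow\quad \mathbb E|G|\le2\alpha+\frac1{3\sqrt d}.$$

The conclusion holds for uniform sampling too. Below this budget, no policy exceeds the expected gain of uniform sampling by more than $4\alpha+2/(3\sqrt d)$.

**Theorem 2 (sharp lower bounds).** *Under Assumption 1, the following hold for all item parameters.*

*(a) If the $M$ feature vectors are linearly independent and $n\le cM^3$, every policy has $\mathbb ER\ge1/8$ on some admissible instance with nonnegative increments.*

*(b) For every $d$ and $M\ge d^2$, there are $M$ unit feature vectors in $\mathbb R^d$ such that, if $n\le c\,d^3L$, every policy has $\mathbb ER\ge1/16$ on some admissible instance with $\|W\|_F\le C\sqrt{Kd/L}$.*

For $M\ge\max\{d^2,2^d\}$ and fixed $K$, part (b) has unit features, bounded parameter norm and zero path variation. In this regime the surrogate guarantee gives average regret $\widetilde O(d/\sqrt T)$. True-progress regret nevertheless stays constant until $T$ is of order $d^4$, whatever filter, surrogate reward or selection rule is used.

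**Theorem 3 (upper bound).** *Under Assumptions 1 and 2, let $\varepsilon\in(0,1)$ and suppose*

$$T\ge C\gamma^{-5}\varepsilon^{-10}\min\{M^3,\ d^3L+K^2\}.$$

*Then Block-Select has $\mathbb ER\le\varepsilon$ on every admissible instance.*

For a given pool, let $T^\star$ be the least positive integer such that, for every $T\ge T^\star$, some policy without probes has $\mathbb ER\le1/20$ on all admissible instances.

**Corollary 1.** *Under Assumptions 1 and 2, with $K\le d$ and implied constants depending only on $\gamma$:*

1. *Every pool of rank $d$ has $T^\star=\Omega(d^3/\log^2M)$ and $T^\star=O(d^3\log M)$.*
2. *Every pool with linearly independent features has $T^\star=\Theta(M^3)$.*
3. *For $M\ge d^2$, the maximum of $T^\star$ over pools is $\Theta(d^3\min\{d,\log M\})$.*

The lower bounds extend to any model containing (2), including models with drift or state-dependent features. The upper bound is proved only for (2), and its dependence on $\varepsilon$ and $\gamma$ is not optimized. Theorem 1 and Theorem 2(a) restrict $W$ through admissibility alone, with no dimension-free bound on $\|W\|_F$. The instances in Theorem 1 and Theorem 2(b) may contain tasks with negative increments.

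## 5 Conclusion

With additive linear progress, anchor items and $K\le d$, the budget needed to select good practice tasks at constant accuracy is the cube of the feature rank, up to factors of $\log M$. This holds for every pool, and the order is exact for independent features and for the worst pools with $M\ge d^2$. These are worst-case statements and do not contradict the empirical gains of Zhang et al. They show that a guarantee of true improvement at smaller budgets needs further assumptions on transfer, or feedback richer than success and failure.

# Appendix

## A Related Work

**Progress-based curricula.** Graves et al. (2017) and Matiisen et al. (2017) select tasks by measured learning progress. Gu et al. (2026) bound dynamic regret using utility estimates computed from the actor's output probabilities, which is richer feedback than (1). Xu and Tewari (2021) and Cohen et al. (2024) prove minimax bounds for curricula in multitask estimation, where choosing a task supplies samples and does not move a hidden state.

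**Bandits with accumulating effects.** The $\ell^{-3/2}$ precision of a slope estimated from $\ell$ observations, which appears in Lemma 4, also drives the results of Amichay and Mansour (2025). Mussi et al. (2023) study stable hidden linear dynamics, and Sato and Ito (2025) let each pull shift the losses of all arms. These works optimize the sum of observed levels. Our objective is the sum of unobserved increments.

**Techniques.** Bisection with noisy sums is compressive binary search (Davenport and Arias-Castro, 2012). Price and Woodruff (2013) hide a spike in a Gaussian background. Measuring information under a distribution with nothing planted, and then extrapolating to the planted case, follows the set-disjointness argument of Bar-Yossef et al. (2004). Here log-concavity performs the extrapolation. Stopped changes of measure are standard; see, for example, Lattimore and Hao (2021). The proof of Lemma 1 imitates the variance recursion of a Kalman filter. The selection routines adapt median elimination (Even-Dar et al., 2006) and volumetric spanners (Hazan and Karnin, 2016), with a determinant argument as in Bhaskara et al. (2023).

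## B Algorithms

Set $\eta=\varepsilon/C_*$ for a large absolute constant $C_*$, and put

$$P=\lceil1/(\gamma\eta)\rceil,\qquad \delta=\eta/(4P).$$

**Algorithm 1: Block-Select.** Divide the $T$ rounds into $P$ epochs whose lengths differ by at most one. In each epoch:

1. Practice each anchor $\lfloor\delta T/K\rfloor$ times. From the success frequencies, set $\widehat s_k=b_k+\chi(\widehat p_k)$ and $\widehat g=g(\widehat s)$.
2. Set $\widehat\tau=\mathrm{Halving}(\widehat g)$ if $M^3\le d^3L+K^2$, and $\widehat\tau=\mathrm{Spanner}(\widehat g)$ otherwise.
3. Practice $\widehat\tau$ for the rest of the epoch.

**Algorithm 2: Halving$(g)$.** Start with all tasks. At stage $j=0,1,\dots$, while $M_j\ge2$ tasks remain:

1. Run $\mathrm{Measure}(\tau,g,\ell_j)$ on each remaining task, with $\ell_j=\lfloor(3/2)^j\delta T/(56M)\rfloor$.
2. Keep the $\lceil M_j/2\rceil$ tasks with the largest measurements.

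Return the last remaining task.

**Algorithm 3: Spanner$(g)$.** Work in the span of the features, replacing $d$ by its dimension. If that dimension is zero, return any task.

1. Choose tasks $\tau^1,\dots,\tau^{2d}$, with repetition allowed, that maximize $\det A$ for $A=\sum_i\phi_{\tau^i}\phi_{\tau^i}^\top$.
2. Set $X_i=\mathrm{Measure}(\tau^i,g,\ell)$, with $\ell=\lfloor\delta T/(14d)\rfloor$.
3. Return a task $\tau$ that maximizes $\sum_i(\phi_\tau^\top A^{-1}\phi_{\tau^i})X_i$.

## C Proofs for Theoretical Analysis

### C.1 Assumptions

**Assumption 1.** Outcomes follow (1), practice rounds follow (2), and the instance is admissible. The features and item parameters are known, with $\|\phi_\tau\|\le1$ and $\|a_\tau\|_1\le1$.

**Assumption 2.** For each $k\le K$, the pool contains a task with discrimination $e_k$ and difficulty $b_k\in[0,1]$. In particular, $K\le M$.

Call a distribution *strongly log-concave* if its density is $e^{-\|u\|^2/2}$ times a log-concave function. We use the following published facts.

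- **(F1)** Under a strongly log-concave distribution, a $\lambda$-Lipschitz function has variance at most $\lambda^2$ (Brascamp and Lieb, 1976). Applying this to exponential tilts gives $\mathbb Ee^{\langle h,u-\mathbb Eu\rangle}\le e^{\|h\|^2/2}$.
- **(F2)** Marginals of log-concave functions are log-concave (Prékopa, 1973).
- **(F3)** A centered log-concave real random variable satisfies $\mathbb E|X|^3\le C(\mathbb EX^2)^{3/2}$ (Borell, 1974).
- **(F4)** If the features span $\mathbb R^d$, there is a distribution $\omega$ on tasks such that $\Sigma=\sum_\tau\omega_\tau\phi_\tau\phi_\tau^\top$ satisfies $\phi_\tau^\top\Sigma^{-1}\phi_\tau\le d$ for all $\tau$, with equality on the support of $\omega$ (Kiefer and Wolfowitz, 1960).
- **(F5)** For $N$ i.i.d. points in $\mathbb R^d$, the largest difference between the empirical and true probabilities of a halfspace has expectation at most $C\sqrt{d/N}$ (Vershynin, 2018, Theorem 8.3.23).

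### C.2 Lemmas for Theorems 1 and 2

Each lower bound averages over a prior that does not depend on the policy. By conditioning on the policy's random seed, we may assume that it is deterministic. Put $\mathcal F_t=\sigma(y_1,\dots,y_t)$.

A *logistic path experiment of length $w\le1$* has a hidden random vector $u$ and outcomes with

$$\mathbb P(y_t=1\mid u,\mathcal F_{t-1})=\sigma\big(A_t\langle x_t,u\rangle-B_t\big).$$

Here $A_t\in[-1,1]$, $B_t$ and $x_t$ are $\mathcal F_{t-1}$-measurable, $x_1=0$, and $\sum_{t<n}\|x_{t+1}-x_t\|\le w$ on every history.

A scalar instance with $\mu_\tau=\langle f_\tau,u\rangle$ and $\|f_\tau\|\le w$ gives such an experiment, with

$$A_t=a_{\tau_t}^\top\mathbf 1,\qquad x_t=\frac1T\sum_{i<t,\ i\ \text{practice}}f_{\tau_i}.$$

This outcome law is defined even for values of $u$ that make the instance inadmissible.

For a fixed history, the likelihood $\mathcal L_t(u)$ is a product of sigmoids of affine functions, so it is log-concave. A strongly log-concave prior therefore has strongly log-concave posteriors. Write $m_t=\mathbb E[u\mid\mathcal F_t]$.

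**Lemma 1.** *In a logistic path experiment of length $w$ with a strongly log-concave prior,*

$$\tfrac12\,\mathbb E\|m_n-m_0\|^2\le I(u;y_1,\dots,y_n)\le C\,n^{1/3}w^{2/3}.$$

*Proof.* By the variational formula for relative entropy and (F1), the relative entropy of the posterior with respect to the prior is at least

$$\sup_h\big\{\langle h,m_n-m_0\rangle-\|h\|^2/2\big\}=\|m_n-m_0\|^2/2.$$

Taking expectations gives the first inequality.

Let $\varsigma_t$ and $\varsigma_t^+$ be the standard deviations of $\langle x_t,u\rangle$ given $\mathcal F_{t-1}$ and given $\mathcal F_t$. The triangle inequality and (F1) give $\varsigma_{t+1}\le\varsigma_t^++\|x_{t+1}-x_t\|$. Since $\varsigma_1=0$,

$$\sum_{t=1}^n(\varsigma_t-\varsigma_t^+)\le w.\tag{4}$$

We show that an informative outcome uses up part of this allowance. Condition on $\mathcal F_{t-1}$, and put

$$\psi=A_t\langle x_t,u\rangle-B_t,\qquad \kappa_t=\operatorname{Cov}(\psi,y_t),\qquad q=\operatorname{Var}(y_t).$$

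The standard deviation of $\psi$ is $\rho=|A_t|\varsigma_t\le1$. Let $\psi'$ be an independent copy of $\psi$. By convexity of relative entropy and symmetry,

$$I(u;y_t)\le\mathbb E\,\mathrm{KL}\big(\mathrm{Ber}(\sigma(\psi))\,\|\,\mathrm{Ber}(\sigma(\psi'))\big)=\tfrac12\mathbb E\big[(\psi-\psi')(\sigma(\psi)-\sigma(\psi'))\big]=\kappa_t.\tag{5}$$

Suppose $\kappa_t>0$, so that $\rho>0$. Write $\bar\psi=\mathbb E\psi$ and $X=\psi-\bar\psi$. Since $\log\sigma'$ is 1-Lipschitz,

$$\kappa_t=\mathbb E\big[X(\sigma(\bar\psi+X)-\sigma(\bar\psi))\big]\ge\sigma'(\bar\psi)\,\mathbb E\big[X^2e^{-|X|}\big]\ge\sigma'(\bar\psi)\rho^2e^{-\mathbb E|X|^3/\rho^2}.$$

The last step is Jensen's inequality under the probability measure with density $X^2/\rho^2$. By (F2), (F3) and $\rho\le1$, the right side is at least $c\,e^{-|\bar\psi|}\rho^2$. By (F1),

$$q\le\min\{\mathbb Ee^{\psi},\mathbb Ee^{-\psi}\}\le e^{1/2-|\bar\psi|}.$$

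Hence $\kappa_t\ge c_1q\rho^2$ for an absolute constant $c_1>0$.

Because $y_t$ is binary, the law of total variance gives $\mathbb E(\varsigma_t^+)^2=\varsigma_t^2-\kappa_t^2/(A_t^2q)$. By concavity of the square root,

$$\varsigma_t-\mathbb E\varsigma_t^+\ge\frac{\kappa_t^2}{2A_t^2q\varsigma_t}\ge\frac{\kappa_t^2}{2q\rho}\ge\frac{\sqrt{c_1}\,\kappa_t^{3/2}}{2\sqrt q}\ge\sqrt{c_1}\,\kappa_t^{3/2}.$$

The inequality between the outer terms also holds when $\kappa_t=0$.

Remove the conditioning and sum. By (4), $\sum_t\mathbb E\kappa_t^{3/2}\le Cw$. The chain rule, (5) and Hölder's inequality now give

$$I(u;y_1,\dots,y_n)\le\sum_t\mathbb E\kappa_t\le n^{1/3}(Cw)^{2/3}.\qquad\blacksquare$$

**Lemma 2.** *Let $\Lambda_t$ be the likelihood ratio of $\mathbb P'$ to $\mathbb P$ on $\mathcal F_t$, and let $Z_t$ be a $\mathbb P$-martingale. Suppose that $\Lambda_t\le e\Lambda_{t-1}$ and $\min\{1,\log\Lambda_t\}\le|Z_t|$ for all $t$. Then, on $\mathcal F_n$,*

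$$\mathrm{TV}(\mathbb P',\mathbb P)\le8\,\mathbb E|Z_n|.$$

*Proof.* Let $\zeta$ be the first time that $\Lambda_t>e$, and let $\mathcal E=\{\zeta\le n\}$. Outside $\mathcal E$,

$$(\Lambda_n-1)^+\le(e-1)\log^+\Lambda_n\le2|Z_n|.$$

On $\mathcal E$, we have $\Lambda_\zeta\le e^2\le e^2|Z_\zeta|$. Optional stopping gives

$$\mathbb E[\Lambda_n\mathbf 1_{\mathcal E}]=\mathbb E[\Lambda_\zeta\mathbf 1_{\mathcal E}]\le e^2\,\mathbb E[|Z_n|\mathbf 1_{\mathcal E}].$$

The claim follows from $\mathrm{TV}=\mathbb E(\Lambda_n-1)^+$. $\blacksquare$

**Lemma 3.** *In a logistic path experiment, let $\mathbb P^h$ be the law under the prior $\mathcal N(h,I)$. Let $m_t^h$ be its posterior mean and $\Lambda_t^h$ its likelihood ratio to $\mathbb P^0$ on $\mathcal F_t$. Then:*

1. $\log\Lambda_t^h\le\langle h,m_t^0\rangle$.
2. $\|m_t^h-m_t^0\|\le\|h\|$ *and* $\|m_t^h-m_{t-1}^h\|\le w$.
3. $|\log\Lambda_t^h-\log\Lambda_{t-1}^h|\le w\|h\|$.

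*Proof.* We have $\Lambda_t^h=\mathbb E^0[e^{\langle h,u\rangle-\|h\|^2/2}\mid\mathcal F_t]$, so (F1) gives part 1.

Reweight a strongly log-concave distribution by $e^{rf}$, where $f$ is concave and $\lambda$-Lipschitz and $r\in[0,1]$. The result is strongly log-concave. For a unit vector $z$, the derivative in $r$ of the mean of $\langle z,u\rangle$ is $\operatorname{Cov}(\langle z,u\rangle,f)$. By (F1), its absolute value is at most $\lambda$. The mean therefore moves by at most $\lambda$ between $r=0$ and $r=1$. Taking $f=\langle h,\cdot\rangle$ gives the first claim of part 2. Taking $f$ to be the log-likelihood of $y_t$, which is $w$-Lipschitz, gives the second.

Finally, $\nabla_h\log\Lambda_t^h=m_t^h-h$. The difference in part 3 vanishes at $h=0$ and has gradient $m_t^h-m_{t-1}^h$, so part 2 implies part 3. $\blacksquare$

### C.3 Proof of Theorem 1

Take $\omega$ and $\Sigma$ from (F4), and put $z_\tau=(d\Sigma)^{-1/2}\phi_\tau$. Then $\|z_\tau\|\le1$ for all $\tau$. For $J\sim\omega$, we have $\|z_J\|=1$ and $\mathbb Ez_Jz_J^\top=I/d$. Define

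$$\beta=\frac{\alpha}{\sqrt{2\log(2M/\alpha)}},\qquad h_J=\frac{z_J}{4\beta},\qquad u\sim\mathcal N(h_J,I),\qquad \mu_\tau=\beta\langle z_\tau,u\rangle,\qquad s_1=\tfrac12\mathbf 1.\tag{6}$$

The values $\mu_\tau$ are linear in $\phi_\tau$, and the experiment has length $\beta$. By a Gaussian tail bound and a union bound, the event

$$\mathcal B=\Big\{\big|\mu_\tau-\tfrac14\langle z_\tau,z_J\rangle\big|\le\alpha\ \text{ for all }\tau\Big\}$$

has probability at least $1-\alpha\ge3/4$. On $\mathcal B$, the instance is admissible and $\mu_J\ge1/4-\alpha$. The required distribution is (6) conditioned on $\mathcal B$.

We first analyze the unconditioned experiment. Since $\beta\|h_J\|=1/4$, Lemma 3 verifies the hypotheses of Lemma 2 with $Z_t=\langle h_J,m_t^0\rangle$. Averaging over $J$ and applying Lemma 1,

$$\mathbb E_J\,\mathrm{TV}(\mathbb P^{h_J},\mathbb P^0)\le\frac2\beta\sqrt{\frac{\mathbb E^0\|m_n^0\|^2}{d}}\le C\Big(\frac n{\beta^4d^3}\Big)^{1/6}\le3\alpha,$$

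provided the constant in the theorem is small enough.

Let $\bar z=T^{-1}\sum_{t\ \text{practice}}z_{\tau_t}$, so that $\|\bar z\|\le1$. If the history is drawn from $\mathbb P^0$ independently of $J$, then $\mathbb E|\langle\bar z,z_J\rangle|\le d^{-1/2}$. Under (6), this expectation is therefore at most $d^{-1/2}+3\alpha$. Conditioning on $\mathcal B$ multiplies the bound by at most $4/3$.

On $\mathcal B$, we have $|G|\le\alpha+\frac14|\langle\bar z,z_J\rangle|$. Hence

$$\mathbb E\big[|G|\ \big|\ \mathcal B\big]\le\alpha+\tfrac13\big(d^{-1/2}+3\alpha\big).\qquad\blacksquare$$

### C.4 Proof of Theorem 2

**Part (a).** By linear independence, every vector $(\mu_\tau)$ arises from some $\theta$. Let $\pi_0$ be the standard Gaussian conditioned on $[0,1]$. Under $\mathbb P$, take

$$u\sim\pi_0^{\otimes M},\qquad \mu_\tau=u_\tau/2,\qquad s_1=0.$$

This is an experiment of length $1/2$ with a strongly log-concave prior. Under $\mathbb P_j$, replace $u_j$ by $2$. All these instances are admissible and have nonnegative increments.

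Fix $j$, and let $\Lambda_t$ be the likelihood ratio of $\mathbb P_j$ to $\mathbb P$. Under both laws, the predictive probability of $y_t$ is an average of $\sigma\big((2y_t-1)(A_ts-b_{\tau_t})\big)$ over $s\in[0,1]$. Since $\log\sigma$ is 1-Lipschitz, $\Lambda_t\le e\Lambda_{t-1}$.

For a fixed history, define

$$\lambda(z)=\frac{\int\mathcal L_t(z,u_{-j})\,d\pi_0^{\otimes(M-1)}}{\int\mathcal L_t\,d\pi_0^{\otimes M}},\qquad z\in\mathbb R.$$

This function is positive and continuous, and it is log-concave by (F2). On $[0,1]$ it is the posterior density of $u_j$ relative to $\pi_0$, and $\lambda(2)=\Lambda_t$. Since $\int\lambda\,d\pi_0=1$, there is a $z_0\in[0,1]$ with $\lambda(z_0)=1$.

Suppose $r=\min\{1,\log\Lambda_t\}>0$. By concavity, for all $z\in[0,1]$ other than $z_0$,

$$\frac{\log\lambda(z)}{z-z_0}\ge\frac{\log\lambda(2)}{2-z_0}\ge\frac r2.$$

Using $x(e^x-1)\ge x^2/2$ for $|x|\le1$, we obtain $(z-z_0)(\lambda(z)-1)\ge r(z-z_0)^2/4$. The density of $\pi_0$ is at least $e^{-1/2}$, so

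$$m_{t,j}-m_{0,j}=\int(z-z_0)(\lambda(z)-1)\,d\pi_0\ge\frac r4\cdot\frac{e^{-1/2}}{12}\ge\frac r{80}.$$

Lemma 2 therefore applies with $Z_t=80(m_{t,j}-m_{0,j})$. Together with Lemma 1, it gives, for small enough $c$,

$$\frac1M\sum_j\mathrm{TV}(\mathbb P_j,\mathbb P)\le640\sqrt{\frac{\mathbb E\|m_n-m_0\|^2}M}\le C\Big(\frac n{M^3}\Big)^{1/6}\le\frac14.$$

Let $\varphi_j$ be the fraction of practice spent on task $j$. These fractions sum to one, so

$$\frac1M\sum_j\mathbb E_j\varphi_j\le\frac1M+\frac14\le\frac34.$$

Under $\mathbb P_j$, we have $R\ge(1-\varphi_j)/2$. The expected regret, averaged over $j$, is at least $1/8$.

**Part (b).** By decreasing $c$ we may assume that $d$ exceeds any fixed constant, since otherwise no $n\ge1$ satisfies the hypothesis. Put

$$N=\min\{M,\lfloor\exp(2^{-30}d)\rfloor\}.$$

Then $N\ge d^2$, and $\log N$ is within absolute constant factors of $L$.

*The pool.* Draw $z_1,\dots,z_N$ independently and uniformly from $\{\pm d^{-1/2}\}^d$. We have $\sqrt{d/N}\le N^{-1/4}$. By Hoeffding's inequality and (F5), some realization satisfies

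$$\frac1N\#\{j:\langle z_j,m\rangle\ge r\}\le\exp\Big(-\frac{dr^2}{2\|m\|^2}\Big)+CN^{-1/4}\tag{7}$$

for all $m\ne0$ and $r>0$. Use these vectors as the features, repeating some if $M>N$.

Use the prior (6) with $\alpha=1/32$, with $J$ uniform on $\{1,\dots,N\}$, and with $N$ in place of $M$. Set $\rho=\sqrt d/512$. Then

$$\|h_j\|=8\sqrt{2\log(64N)}\le16\sqrt{\log N}\le\rho/4.$$

*The probability of success.* With $\bar z$ as in Appendix C.3, let $\mathcal S_j=\{\langle\bar z,z_j\rangle\ge1/4\}$. Let $\zeta$ be the first time that $\|m_t^0\|>\rho$, or $n$ if there is none. Let $\zeta_j$ be the first time that $\Lambda_t^{h_j}>N^{1/8}$, or $\infty$ if there is none. Then

$$\mathbb P^{h_j}(\mathcal S_j)\le\mathbb P^{h_j}\Big(\max_t\|m_t^0\|>\rho\Big)+\mathbb P^{h_j}(\zeta_j\le\zeta)+\mathbb P^{h_j}(\mathcal S_j,\ \zeta_j=\infty).\tag{8}$$

For the first term, Lemma 3 gives $\|m_t^0\|\le\rho/2+\|m_t^{h_j}-h_j\|$. Under $\mathbb P^{h_j}$, the process $m_t^{h_j}-h_j$ is a martingale starting at zero. Doob's inequality and Lemma 1 bound this term by

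$$\frac{C(n\beta^2)^{1/3}}{\rho^2}\le C\Big(\frac n{d^3L}\Big)^{1/3}.$$

For the second term, part 3 of Lemma 3 gives

$$\mathbb P^{h_j}(\zeta_j\le\zeta)\le eN^{1/8}\,\mathbb P^0(\zeta_j\le\zeta).$$

On $\{\zeta_j\le\zeta\}$, part 1 gives $\langle z_j,m^0_{\zeta_j}\rangle\ge\sqrt{\log N}/128$. Under $\mathbb P^0$, given $\mathcal F_{\zeta_j}$, the variable $\langle z_j,m_\zeta^0\rangle$ has mean $\langle z_j,m^0_{\zeta_j}\rangle$. Its conditional variance is at most that of $\langle z_j,u\rangle$, which is at most one by (F1). For large $N$, Chebyshev's inequality yields

$$\mathbb P^0(\zeta_j\le\zeta)\le\tfrac43\,\mathbb P^0\Big(\langle z_j,m_\zeta^0\rangle\ge\sqrt{\log N}/256\Big).$$

The vector $m_\zeta^0$ does not depend on $j$. By part 2 of Lemma 3, its norm is at most $\rho+1\le\sqrt d/256$. Applying (7), the average over $j$ of the second term in (8) is at most $CN^{-1/8}$.

The third term is at most $N^{1/8}\mathbb P^0(\mathcal S_j)$. Applying (7) to $\bar z$, its average is at most

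$$N^{1/8}\big(e^{-d/32}+CN^{-1/4}\big)\le CN^{-1/8}.$$

Thus $\mathcal S_J$ has probability at most $1/4$ when $d$ is large and $c$ is small.

*The regret.* Condition the prior on $\mathcal B\cap\{\|u-h_J\|\le2\sqrt d\}$. By Markov's inequality, this event has probability at least $1-1/32-1/4\ge1/2$. The conditioned instances are admissible and satisfy

$$\|W\|_F=\sqrt K\,\beta\|u\|\le\sqrt K\big(\tfrac14+2\beta\sqrt d\big)\le C\sqrt{Kd/L}.$$

With conditional probability at least $1/2$, the event $\mathcal S_J$ fails. In that case,

$$R\ge\big(\tfrac14-\alpha\big)-\big(\tfrac1{16}+\alpha\big)=\tfrac18.$$

Since $R\ge0$ always, the expected regret is at least $1/16$. $\blacksquare$

### C.5 Lemmas for Theorem 3

Both lemmas hold under Assumptions 1 and 2, conditionally on the history at the start of the procedure.

**Lemma 4.** *For $\ell\ge K$, $\mathrm{Measure}(\tau,g,\ell)$ uses at most $7\ell$ rounds. Its output satisfies*

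$$|\mathbb EX-g^\top v_\tau|\le C(K/\ell+\ell/T),$$

*and $X-\mathbb EX$ is sub-Gaussian with variance proxy $CT^2/\ell^3$.*

*Proof.* A sweep has at most $\ell+K\le2\ell$ rounds. The schedule is fixed, so the states are deterministic and the outcomes are independent.

Suppose a sweep starts with skill $k$ equal to $x\in[0,1]$. The $i$th attempt on anchor $k$ succeeds with probability $\sigma(x+o_i-b_k)$. The offsets satisfy $|o_i|\le2\ell/T$ and are the same in all three sweeps.

Put $F_k(x)=\mathbb E\chi(\widehat p_k)$. Let $\widehat p_{k,-i}$ be the success frequency with the $i$th outcome set to zero, and let $U$ be independent and uniform on $[0,1]$. Differentiating the product measure gives

$$F_k'(x)=\frac1{r_k}\sum_{i=1}^{r_k}\sigma'(x+o_i-b_k)\,\mathbb E\chi'\big(\widehat p_{k,-i}+U/r_k\big).$$

The argument of $\chi'$ has variance at most $1/r_k$. Its mean is within $1/r_k+\ell/T$ of $p=\sigma(x-b_k)$. Since $p\in(1/5,4/5)$, we have $\chi'(p)=1/\sigma'(x-b_k)$. A second-order Taylor expansion of $\chi'$ about the mean of its argument gives

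$$|F_k'(x)-1|\le C(1/r_k+\ell/T).$$

Let $D$ be the displacement caused by one sweep, so $\|D\|_\infty\le2\ell/T$. The three sweeps start at $s$, $s+D$ and $s+2D+\ell v_\tau/T$, all of which lie in the cube. Apply the mean value theorem to $\mathbb E(Y_3-Y_2)$ and $\mathbb E(Y_2-Y_1)$. The leading terms in $D$ cancel in (3), leaving

$$|\mathbb EX-g^\top v_\tau|\le C\sum_kg_k(1/r_k+\ell/T)\le C(K/\ell+\ell/T).$$

Changing one outcome on anchor $k$ changes $X$ by at most $CTg_k/(\ell r_k)\le CT/\ell^2$. The output depends on at most $6\ell$ outcomes. The bounded-differences inequality gives the variance proxy. $\blacksquare$

**Lemma 5.** *There is an absolute constant $C_0$ with the following property. Run Halving with $T\ge C_0M^3/\delta^5$, or Spanner with $T\ge C_0(d^3L+K^2)/\delta^5$. The routine uses at most $\delta T$ rounds and returns $\widehat\tau$ with*

$$\mathbb E\max_\tau g^\top(v_\tau-v_{\widehat\tau})\le C\delta.$$

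*Proof.* In both cases, the hypothesis makes every block length at least $K$. We use $K\le M$ for Halving and $Kd^{3/2}\le d^3+K^2$ for Spanner.

*Halving.* At each stage, $M_j=\lceil M/2^j\rceil\le2M/2^j$. The number of rounds is at most

$$\sum_j7M_j\ell_j\le\frac{\delta T}4\sum_j(3/4)^j\le\delta T.$$

By Lemma 4, a measurement at stage $j$ has expected absolute error at most

$$\epsilon_j=C\big(K/\ell_j+\ell_j/T+T\ell_j^{-3/2}\big).$$

If the best remaining task is discarded, every survivor was measured at least as high. The best remaining value then drops by at most the discarded task's absolute error plus the average absolute error of the survivors. The latter is at most twice the average over all $M_j$ tasks. The expected drop is thus at most $3\epsilon_j$. Summing over stages,

$$\sum_j\epsilon_j\le C\Big(\frac{KM}{\delta T}+\delta+\sqrt{\frac{M^3}{\delta^3T}}\Big)\le C\delta.$$

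*Spanner.* Passing to the span of the features preserves the hypothesis. The routine uses at most $14d\ell\le\delta T$ rounds.

Adding $\phi_\tau$ to the chosen vectors multiplies $\det A$ by $1+\phi_\tau^\top A^{-1}\phi_\tau$. The leverage scores of the resulting $2d+1$ vectors sum to $d$, so one of them can be removed while losing at most half the determinant. Maximality of $\det A$ forces $\phi_\tau^\top A^{-1}\phi_\tau\le1$. Hence the coefficients $c_{\tau,i}=\phi_\tau^\top A^{-1}\phi_{\tau^i}$ satisfy

$$\|c_\tau\|\le1,\qquad g^\top v_\tau=\sum_ic_{\tau,i}\,g^\top v_{\tau^i}.$$

By Lemma 4, the estimate of every task's value has bias at most

$$C\sqrt d\,\Big(\frac K\ell+\frac\ell T\Big)\le C\Big(\frac{Kd^{3/2}}{\delta T}+\delta\Big)\le C\delta.$$

The schedule is fixed, so the errors $\xi_i=X_i-\mathbb EX_i$ are independent. They have a common variance proxy $\Gamma^2\le Cd^3/(\delta^3T)\le C\delta^2/L$. The Cauchy–Schwarz inequality and the sub-Gaussian maximal inequality give

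$$\mathbb E\max_\tau|\langle c_\tau,\xi\rangle|\le\Gamma\min\big\{\sqrt{2d},\sqrt{2\log(2M)}\big\}\le C\delta.$$

The returned task loses at most twice the largest estimation error. $\blacksquare$

### C.6 Proof of Theorem 3

The parameters satisfy $\gamma\eta^2/8\le\delta\le\gamma\eta$. With a large enough constant, the theorem's hypothesis implies that of Lemma 5 for the chosen routine. It also implies $T\ge K^2/\delta^5\ge P$.

Each epoch has length between $T/(2P)$ and $2T/P$. Steps 1 and 2 use at most $2\delta T=\eta T/(2P)$ rounds, so they fit in the epoch. Admissibility gives $\|v_\tau-v_{\tau'}\|_\infty\le1$. Over all epochs, these steps therefore contribute at most $\eta/2$ to $R$.

Condition on the history at the start of an epoch, and let $s$ be the state at that time. During Step 1, each skill moves by at most $\delta$. Hoeffding's maximal inequality and the Lipschitz continuity of $\chi$ give

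$$\mathbb E\|\widehat s-s\|_\infty\le C\Big(\delta+\sqrt{\frac{K\log(2K)}{\delta T}}\Big)\le C\delta.$$

Throughout the epoch, $\|s_t-s\|_\infty\le2/P\le2\gamma\eta$. Differentiating the softmax shows that $\|g(x)-g(x')\|_1\le2\|x-x'\|_\infty/\gamma$. Hence $\mathbb E\max_t\|g(s_t)-\widehat g\|_1\le C\eta$, where the maximum is over the epoch.

In every round of Step 3,

$$\max_\tau g(s_t)^\top(v_\tau-v_{\widehat\tau})\le\max_\tau\widehat g^\top(v_\tau-v_{\widehat\tau})+\max_{t'}\|g(s_{t'})-\widehat g\|_1.$$

By Lemma 5, the right side has expectation at most $C\eta$. Summing over rounds and dividing by $T$ gives $\mathbb ER\le C\eta$, with $C$ independent of $C_*$. Choosing $C_*\ge C$ gives $\mathbb ER\le\varepsilon$. $\blacksquare$

### C.7 Proof of Corollary 1

Since $K\le d$, we have $K^2\le d^3L$. Theorem 3 with $\varepsilon=1/20$ gives all three upper bounds.

For $d\ge4$, Theorem 1 with $\alpha=1/144$ gives

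$$\mathbb ER\ge\tfrac14-3\alpha-\tfrac16=\tfrac1{16}$$

whenever $T\le c\,d^3/\log^2M$. For $d<4$, the first lower bound follows from $T^\star\ge1$.

The other two lower bounds follow from Theorem 2. That theorem holds for all item parameters, so the pool in part (b) can be given the anchors required by Assumption 2. $\blacksquare$
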